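# The Price of Counting: Lower Bounds for Per-Coordinate Gradient Aggregation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBatch divides each coordinate of a summed mini-batch gradient by the number of samples in which that coordinate is active. We show that this division destroys information that no optimizer can recover. We construct well-specified least-squares problems, with at most two active features per sample and condition number at most $\kappa$, on which every algorithm fed with AdaBatch gradients needs $\Omega(\kappa/\log^2\kappa)$ times more samples than with ordinary averages. This holds once the batch size $B$ exceeds a multiple of $\log\kappa$. Without a bound on $\kappa$, the best rate after $T$ batches is $1/\sqrt T$ up to a logarithm, whereas a deterministic rescaling with the same expectation gives $1/T$. More generally, boosting rare features by a factor $s\gtrsim\log\kappa$ through their counts costs a factor $\kappa s/B$, which is tight up to $\log^2\kappa$. Finally, we give a matrix version of AdaBatch that uses only the current batch, improves its bound on the bias, and loses at most a factor $6$ asymptotically.

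## 1 Introduction

Linear models for tasks such as click prediction are trained on sparse features whose frequencies differ by orders of magnitude. Averaging a mini-batch of gradients then moves the rare coordinates very slowly. Défossez and Bach [1] proposed AdaBatch, which averages each coordinate only over the samples that contain it. For sufficiently rare features, their bound shows that the batch size can grow at no cost in samples.

In expectation, AdaBatch is a fixed diagonal preconditioner. The analysis in [1] gives essentially the same guarantee for the random rule and for this deterministic counterpart, and presents them as interchangeable. After tuning the step size, that guarantee is proportional to the condition number. For least squares, however, averaged stochastic gradient descent (SGD) has a variance term $\sigma^2d/N$ for $N$ samples in dimension $d$, whatever the conditioning [2, 3, 4]. One may hope that a finer analysis, or a better optimizer on top of AdaBatch, would remove the condition number too.

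We show that this is impossible, and determine what can be achieved instead.

- In Section 2 we place AdaBatch in a family of count rules, and show on three binary features how they move noise into directions of low curvature.
- In Section 3 we prove a lower bound for **all algorithms** that receive their gradients through a count rule, and match it up to logarithmic factors. It separates AdaBatch from its deterministic counterpart by a polynomial factor.
- In Section 4 we show that a bounded loss forces the update to stay in the span of the batch, up to a fixed matrix. We then construct a rule with bounded loss.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x^{(k)}$ for a coordinate, $\|x\|_D^2=x^TDx$, and $\circ$ for the entrywise product. Matrix norms are operator norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.1 Problem setup

A sample is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le R$ and $y=x^Tw_*+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. Its loss is $f(w)=\frac12(x^Tw-y)^2$. We assume that $H=\mathbb E[xx^T]$ is invertible. The objective $F=\mathbb Ef$ satisfies
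$$F(w)-F_*=\tfrac12\|w-w_*\|_H^2 .$$

Let $p^{(k)}=\mathbb P\{x^{(k)}\neq0\}$ and $p_{\min}=\min_kp^{(k)}$. By Cauchy–Schwarz, $H\preceq R^2\,\mathrm{Diag}(p)$. The problem has *condition number at most $\kappa$* if
$$H\succeq (R^2/\kappa)\,\mathrm{Diag}(p).$$
Thus $\kappa$ is the ratio $R^2/\mu$ of [1]. We use $T$ independent batches of size $B\ge2$, and set $N=BT$.

### 1.2 Related work

**Rescaling by frequencies.** Division by column counts appears in diagonally relaxed projection methods [5]. Frequency-dependent step sizes have been analyzed for embeddings [6] and federated submodels [7]. These works prove convergence. The supplement of [1] reports that plain averaging does better near the optimum in experiments, but gives no lower bound.

**Averaging and preconditioning.** The limit formula in Theorem 2 is the classical computation of Polyak and Juditsky [2], and Lemma 1 adapts the analyses of [3, 4]. Limit theorems for preconditioners that converge or stabilize are given in [8, 9]. The tightness result of [9] concerns the hypotheses of a proof, not an algorithm. Vary et al. [10] show that a poorly chosen fixed preconditioner costs the last iterate a condition number. A fixed preconditioner can be inverted, so it loses no information. Our lower bound survives any post-processing.

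**Oracle lower bounds.** Minimax bounds are known for sparse gradients [11], and for gradients that are privatized, quantized or subsampled [12]. Our oracle adds no noise and returns exact real numbers. We combine Assouad's method [13] with the principle that dense random subset sums are nearly uniform [14]. We need that principle for Fisher information, where related estimates appear in [15, 16].

**Block methods.** Regularized block Kaczmarz also inverts the Gram matrix of the batch, but on inconsistent systems it targets a weighted least-squares solution [17]. Our rule removes this bias by the leave-one-out device of jackknife instrumental variables [18]. Its analysis starts from the exchangeability argument of Mourtada and Rosasco [19].

## 2 Count rules for SGD

Let $c^{(k)}$ be the number of samples of the batch in which feature $k$ is non-zero. For $\varphi:[B]\to(0,\infty)$, the *count rule* $\varphi$ returns
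$$g(w)^{(k)}=\varphi(c^{(k)})\sum_{b\in[B]}f_b'(w)^{(k)},$$
or zero if $c^{(k)}=0$. The rule is *admissible* if $\varphi(c)$ is non-increasing and $c\varphi(c)$ is non-decreasing, so that it lies between summing and averaging.

Its *gain* $s=\varphi(1)/\varphi(B)\in[1,B]$ is the ratio of the weights given to very rare and to dense features. The *truncated rule* $\varphi(c)=1/\max(c,r)$, for $r\in[B]$, has gain $B/r$. It is the ordinary mini-batch average for $r=B$ and AdaBatch for $r=1$.

**Leave-one-out form.** Every count rule can be written as
$$g(w)=\sum_{b\in[B]}M_bf_b'(w),\qquad M_b=\Psi\big((x_{b'})_{b'\ne b}\big).\tag{2.1}$$
Here $M_b$ is diagonal, with $k$-th entry $\varphi(1+\#\{b'\neq b:x_{b'}^{(k)}\neq0\})$. We call (2.1) a *leave-one-out rule* whenever $\Psi$ is bounded, measurable, invariant under permutations of its arguments, and has symmetric positive definite values. Since $M_b$ is independent of sample $b$,
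$$\mathbb E\,g(w)=CF'(w),\qquad C=B\bar M,\quad \bar M=\mathbb EM_1 .$$
This identity does not require a well-specified model. For AdaBatch, $C=\mathrm{Diag}\big((1-(1-p)^B)/p\big)$. The *deterministic rule* of [1] takes $M_b=C/B$ with this same $C$.

SGD is the recursion $w_n=w_{n-1}-\gamma g_n(w_{n-1})$, with average $\bar w_T=\frac1T\sum_{n=0}^{T-1}w_n$. We compare rules through two numbers.

- A *bias time* is a number $t$ such that, for $\sigma=0$ and some constant $\gamma$, we have $\mathbb E\|w_n-w_*\|^2_{C^{-1}}\le(1-1/t)^n\|w_0-w_*\|^2_{C^{-1}}$.
- The *variance inflation* is $\mathcal V=\frac1d\operatorname{tr}\big(H^{-1}\bar M^{-1}\,\mathbb E[M_1HM_1]\,\bar M^{-1}\big)$. By Theorem 2 below, averaged SGD has asymptotic risk $\mathcal V\sigma^2d/(2N)$.

For diagonal weights, let $K$ be the covariance matrix of the diagonal of $\bar M^{-1}M_1$. Then
$$\mathcal V=1+\tfrac1d\operatorname{tr}\big(H^{-1}(K\circ H)\big).\tag{2.2}$$

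**Three binary features.** Let $x=e_0$ with probability $\delta$. Otherwise let $x=e_0+e_1$ or $x=e_0+e_2$, each with probability $\pi=(1-\delta)/2$. The condition number is of order $1/\delta$.

Feature $0$ is always active, and features $1$ and $2$ never occur together, so $K\circ H=\pi K_{11}\mathrm{Diag}(0,1,1)$. Since $(H^{-1})_{11}=1/\pi+1/\delta$, we get
$$\mathcal V=1+\tfrac23K_{11}(1+\pi/\delta).$$
For every $B\ge2$ and every non-constant $\varphi$, $K_{11}$ has a positive limit as $\delta\to0$. For AdaBatch with $B=2$, the formula gives $\mathcal V\sim1/(27\delta)$.

In a plain sum of gradients, the noise of the frequent samples cancels exactly along $e_0-e_1-e_2$. Random per-coordinate weights break this cancellation.

## 3 Lower bounds and matching rates

The example concerns one optimizer. Another might infer the counts from the numbers it receives and restore the cancellation, so we now allow any optimizer.

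A *$\varphi$-algorithm* knows $\varphi$, $\sigma$ and the law of $x$. At each of $T$ steps, it chooses a query $w\in[-\Lambda,\Lambda]^d$ and receives $g(w)$ computed on a fresh batch. It then outputs $\hat w\in\mathbb R^d$. The queries and the output are arbitrary measurable functions of past answers and internal randomness.

**Theorem 1 (Lower bound for count rules).** *There is an absolute constant $L_0$ with the following property. Let $\varphi$ be admissible with gain $s$. Let $\Lambda=1$, or let $\Lambda\ge1$ be arbitrary if $\varphi$ is AdaBatch. Assume*
$$\kappa\ge\max(8,B/s),\qquad s\ge16L,\qquad\text{where } L=\lceil L_0\log(\kappa\Lambda)\rceil .$$
*Then there are a dimension $d\in[s/8,B]$ and a law of $x\in[0,1]^d$, with at most two non-zero entries, $R^2=2$ and condition number at most $\kappa$, such that the following holds for $\sigma=1$. For every $T\geq 1$ and every $\varphi$-algorithm, some $w_*\in[-1,1]^d$ satisfies*
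$$\mathbb EF(\hat w)-F_*\ \gtrsim\ \min\Big\{\frac1\kappa,\ \frac{\kappa s}{BL^2}\cdot\frac dN\Big\}.$$

The second term is the smaller one when $T\ge\kappa^2$. The restriction to a box does not by itself cause this loss. With ordinary averages, one can query only $w=0$ and return $H^{-1}\frac1N\sum_i y_ix_i$, which has risk at most $\mathbb E[y^2x^TH^{-1}x]/(2N)\le3d/N$.

**Theorem 2 (Matching upper bound).** *For every leave-one-out rule, SGD with $\gamma=T^{-1/3}$ satisfies*
$$\lim_{T\to\infty}N\big(\mathbb EF(\bar w_T)-F_*\big)=\mathcal V\sigma^2d/2,$$
*uniformly over bounded $w_0-w_*$. For $w_*\in[-1,1]^d$, the same limit is attained by an algorithm that knows the law of $x$ and queries only $[-1,1]^d$. The first four rows of Table 1 hold.*

| Rule | Bias time | Variance inflation |
|---|---|---|
| Mini-batch | $\kappa(1+1/p_{\min})$ | $1$ |
| Truncated, gain $s$ | $\kappa(1+1/(sp_{\min}))$ | $\le1+5\kappa s/B$ |
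| AdaBatch | $\kappa(1+1/(Bp_{\min}))$ | $\le1+5\kappa$ |
| Deterministic (needs $p$) | $2\kappa(1+1/(Bp_{\min}))$ | $1$ |
| Gram AdaBatch (Section 4) | $13(1+\kappa/(Bp_{\min}))$ | $\le6$ |

*Table 1: Guarantees for condition number at most $\kappa$. Up to constants, the bias times in rows 1, 3 and 4 follow from [1].*

**Gain against variance.** In the range of Theorem 1 with $\Lambda=1$, the best admissible rule of gain $s=B/r$, followed by the best optimizer, loses a factor between $\Omega(\kappa s/(B\log^2\kappa))$ and $6\kappa s/B$. Up to logarithms, a gain of $B/\kappa$ is therefore free, and any further gain is paid for proportionally in samples.

For AdaBatch, the hard problem has $p_{\min}=1/B$. The tuned bound of [1] is then $O(\kappa\log T/T)$ for large $T$, and Theorem 1 gives $\Omega(\kappa/(L^2T))$. No optimizer can improve that bound by more than logarithmic factors.

**Rates without a condition number.** Letting $\kappa$ grow with $T$ changes the exponent of the rate.

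**Corollary 1.** *Consider problems with $d\le B$, $\sigma=1$, $w_*\in[-1,1]^d$, and $x\in[0,1]^d$ with at most two non-zero entries. Let $T\ge3$ and $B\ge L_1\log T$, for a suitable absolute constant $L_1$.*

1. *Every algorithm that queries AdaBatch gradients in $[-T,T]^d$ has worst-case risk $\gtrsim1/(\sqrt T\log T)$.*
2. *Averaged SGD with AdaBatch, clipped to $[-1,1]^d$, achieves risk at most $4/\sqrt T$.*
3. *Averaged SGD with the deterministic rule achieves risk at most $7/T$.*

**The hard problem.** We use nested categories, such as an advertiser and its ads. Each parent feature has $2L$ children. The unknown parameter affects only the samples in which the parent appears alone, with a small value.

To isolate those samples, one must subtract the children's gradient sums from the parent's. The algorithm sees the rescaled sums, and exponentially many assignments of counts explain them equally well. The corresponding corrections form a dense subset sum, which behaves like smooth noise.

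## 4 Gram AdaBatch

The cancellation of Section 2 must be preserved by any leave-one-out rule with bounded inflation.

**Proposition 1.** *Fix $d$, $B$ and $R$. Suppose that a leave-one-out rule $\Psi$ has bounded $\mathcal V$ over all laws of $x$. Then $\Psi(0,\dots,0)^{-1}g(w)$ always lies in the span of $x_1,\dots,x_B$.*

AdaBatch corresponds to $M_b=(\mathrm{Id}+\sum_{b'\neq b}\Pi_{b'})^{-1}$, where $\Pi_b$ projects on the support of $x_b$. To stay in the span, we replace $\Pi_b$ by the smaller matrix $x_bx_b^T/R^2$:
$$M_b=\Big(\mathrm{Id}+R^{-2}\sum_{b'\ne b}x_{b'}x_{b'}^T\Big)^{-1}.$$
We call this rule *Gram AdaBatch*. It coincides with AdaBatch when every sample is $R$ times a basis vector.

Let $X$ have rows $x_b^T$, let $Y$ be the vector of labels, and put $\Omega=(\mathrm{Id}+XX^T/R^2)^{-1}$. The Sherman–Morrison formula gives
$$g(w)=X^T\Omega\,\mathrm{Diag}(\Omega_{11},\dots,\Omega_{BB})^{-1}(Xw-Y).$$
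The update remains sparse and needs no estimate of $p$, but it requires a $B\times B$ inverse.

**Theorem 3.** *The last row of Table 1 holds. Moreover, Gram AdaBatch with $\gamma=1/(870R^2)$ satisfies, for every $B$, $T$ and law of $x$,*
$$\mathbb EF(\bar w_T)-F_*\le435\Big(\frac{R^2\|w_0-w_*\|^2}{N}+\frac{\|w_0-w_*\|_H^2}{T}\Big)+\frac{6\sigma^2d}{N}.$$

The bias time of this rule keeps decreasing like $1/B$ up to $B\approx\kappa/p_{\min}$. The corresponding bound for AdaBatch saturates at $B\approx1/p_{\min}$.

## 5 Conclusion

Rescaling by the counts of the current batch and rescaling by the expected weights have different minimax rates. The loss comes from treating coordinates separately, since a matrix preconditioner built from the same batch costs only a constant.

Theorem 1 has limits. It needs bounded queries and a gain of at least order $\log\kappa$, and it leaves a gap of $\log^2\kappa$. It allows one query per batch, so it does not apply to SVRG. It also does not apply to an optimizer that is told the counts and undoes the rescaling. For smaller batches, we have proved a loss only for averaged SGD.

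## Supplementary material

Section A proves Theorem 2 and a constant step size lemma. Section B bounds the Fisher information of random signed sums. Section C uses this bound to prove Theorem 1 and Corollary 1. Section D proves Proposition 1 and Theorem 3.

### A Bias and variance of leave-one-out rules

Write $g(w)=A(w-w_*)-\xi$, with $A=\sum_bM_bx_bx_b^T$ and $\xi=\sum_bM_bx_b\varepsilon_b$. Then $\mathbb EA=CH$, the vector $\xi$ is centered given the features, and
$$\Xi:=\mathbb E[\xi\xi^T]=\sigma^2B\,\mathbb E[M_1HM_1].$$
Let $\ell$ satisfy
$$\mathbb E[A^TC^{-1}A]\preceq\ell H.\tag{A.1}$$
Such an $\ell$ exists because $A$ is bounded. Put $\eta_n=w_n-w_*$, $\bar\eta=\bar w_T-w_*$ and $v=\operatorname{tr}(C^{-1}\Xi)$. For $\gamma\le1/\ell$, expanding the square gives
$$\mathbb E\|\eta_n\|_{C^{-1}}^2\le\mathbb E\|\eta_{n-1}\|_{C^{-1}}^2-\gamma\,\mathbb E\|\eta_{n-1}\|_H^2+\gamma^2v.\tag{A.2}$$
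Hence any $t$ with $\ell C^{-1}\preceq tH$ is a bias time, and $\mathbb E\|\eta_n\|^2_{C^{-1}}\le\|\eta_0\|^2_{C^{-1}}+\gamma vt/\ell$. Summing (A.2) gives
$$\mathbb E\|\bar\eta\|_H^2\le\frac1T\sum_{n<T}\mathbb E\|\eta_n\|_H^2\le\frac{\|\eta_0\|^2_{C^{-1}}}{\gamma T}+\gamma v.\tag{A.3}$$

#### A.1 The limit in Theorem 2

Summing the recursion yields
$$\sqrt T\,CH\bar\eta=\frac{\eta_0-\eta_T}{\gamma\sqrt T}-\frac1{\sqrt T}\sum_{n=1}^T(A_n-CH)\eta_{n-1}+\frac1{\sqrt T}\sum_{n=1}^T\xi_n .$$
For $\gamma=T^{-1/3}$, the first term tends to zero in $L^2$. So does the second, by orthogonality of martingale increments and (A.3). Both limits are uniform over bounded $\eta_0$. Therefore
$$T\,\mathbb E\|\bar\eta\|_H^2\to\operatorname{tr}(H^{-1}C^{-1}\Xi C^{-1})=\mathcal V\sigma^2d/B .$$

To keep the queries in the box, use the Newton step $w\mapsto w-(CH)^{-1}\bar g(w)$, where $\bar g(w)$ averages repeated answers at $w$. Take one such step from $0$ with $\lceil\sqrt T\rceil$ batches, and clip the result to a point $\tilde w\in[-1,1]^d$. Then $\mathbb E\|\tilde w-w_*\|^2\to0$ uniformly.

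Take a second step from $\tilde w$ with the remaining batches. Given $\tilde w$, its error is the mean of the independent centered vectors $(CH)^{-1}\big(\xi_n-(A_n-CH)(\tilde w-w_*)\big)$. This gives the same limit.

#### A.2 Truncated rules

Let $\varphi(c)=1/\max(c,r)$, and fix a coordinate $k$. The corresponding entry of $M_1$ is $h(Z)=1/\max(1+Z,r)$, where $Z\sim\mathrm{Bin}(B-1,p^{(k)})$.

*Bias.* Put $z_b=x_b^{(k)}x_b^Tu$. At most $c^{(k)}$ of these numbers are non-zero, and $c\varphi(c)\le1$. By Cauchy–Schwarz,
$$\big((Au)^{(k)}\big)^2\le\sum_b(M_b)_{kk}z_b^2 .$$
The right side has expectation $C_{kk}\mathbb Ez_1^2$. Dividing by $C_{kk}$ and summing over $k$ proves (A.1) with $\ell=R^2$. The same argument with $z_b=x_b^{(k)}\varepsilon_b$ gives $v\le\sigma^2R^2$.

By Jensen's inequality, $\mathbb Eh(Z)\ge1/(r+Bp^{(k)})$. Thus
$$C^{-1}\preceq\mathrm{Diag}(p)+s^{-1}\mathrm{Id},\tag{A.4}$$
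which gives the stated bias time.

*Variance.* The matrix $K\circ H$ is positive semidefinite, and $H_{kk}\le R^2p^{(k)}$. So (2.2) gives $\mathcal V\le1+\kappa\max_kK_{kk}$, and it suffices to show $K_{kk}\le5/r$.

The Efron–Stein inequality gives
$$\operatorname{Var}h(Z)\le\mathbb E\big[Z\,(h(Z)-h(Z-1))^2\big]\le\mathbb E[h(Z)^2]/r,$$
because the difference vanishes for $1\le Z<r$ and has absolute value $h(Z)/Z$ for $Z\ge r$. For $r\ge2$, this yields $K_{kk}\le1/(r-1)\le2/r$.

For $r=1$, put $a=Bp^{(k)}$. Since $\mathbb E[1/((Z+1)(Z+2))]\le1/a^2$, we have $\mathbb Eh(Z)^2\le\min(1,2/a^2)$. Hence $1+K_{kk}\le(1+a)^2\min(1,2/a^2)<6$.

For $r=B$, the weights are constant, so $\mathcal V=1$.

#### A.3 Constant step size and the deterministic rule

**Lemma 1.** *Assume (A.1), together with*
$$\mathbb E[ACA^T]\preceq\ell\,CHC,\qquad \Xi\preceq(\beta\sigma^2/B)\,CHC.\tag{A.5}$$
*Then, for $\gamma=1/\ell$,*
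$$\mathbb EF(\bar w_T)-F_*\le\frac{\ell\|\eta_0\|^2_{C^{-1}}}{2T}+\frac{\beta\sigma^2d}N.$$

*Proof.* The error is the sum of the solution with $\xi=0$ and the solution with $\eta_0=0$. The latter is centered given the features, so the two risks add. The first is bounded by (A.3) with $v=0$.

For the second, set
$$u_n=C^{-1/2}\eta_n,\quad \tilde A=\gamma C^{-1/2}AC^{1/2},\quad\tilde\xi=\gamma C^{-1/2}\xi,\quad P=\mathbb E\tilde A=\gamma C^{1/2}HC^{1/2}.$$
By (A.5), $\mathbb E[\tilde A\tilde A^T]\preceq P$, which implies $P\preceq\mathrm{Id}$. Also $\mathbb E[\tilde\xi\tilde\xi^T]\preceq aP$, with $a=\gamma\beta\sigma^2/B$. By induction, $\mathbb E[u_nu_n^T]\preceq a(\mathrm{Id}-2P+P)+aP=a\,\mathrm{Id}$.

Thus $u_n=(\mathrm{Id}-P)u_{n-1}+\zeta_n$, where the martingale increments $\zeta_n=\tilde\xi_n-(\tilde A_n-P)u_{n-1}$ have covariance at most $2aP$. Since
$$T\bar u=\sum_{n=1}^{T-1}P^{-1}\big(\mathrm{Id}-(\mathrm{Id}-P)^{T-n}\big)\zeta_n,$$
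we get $\mathbb E\|\bar u\|_P^2\le2ad/T$. The risk is this quantity divided by $2\gamma$. ∎

For the deterministic rule, $A=CS/B$ with $S=\sum_bx_bx_b^T$. We have $C\preceq B\,\mathrm{Id}$ and $H\preceq R^2\mathrm{Diag}(p)\preceq R^2C^{-1}$. Therefore
$$B^{-2}\,\mathbb E[SCS]\preceq B^{-1}\mathbb E[(x^TCx)xx^T]+HCH\preceq2R^2H .$$
So (A.1) and (A.5) hold with $\ell=2R^2$ and $\beta=1$. Clearly $\mathcal V=1$, and the bias time follows from (A.4) with $s=B$. This completes the proof of Theorem 2. ∎

### B Fisher information of random signed sums

For a density $\psi$ on $\mathbb R$, let $I(\psi)=\int\psi'^2/\psi$. We use the squared Hellinger distance $\mathsf H^2(\psi,\tilde\psi)=\int(\psi^{1/2}-\tilde\psi^{1/2})^2$. Two standard facts are needed: convolution does not increase $I$, and
$$\mathsf H^2\big(\psi,\psi(\cdot-a)\big)\le a^2I(\psi)/4.\tag{B.1}$$

**Lemma 2.** *Let $m\ge0$, $D\ge1$ and $0<\tau\le1$. Let $a_1,\dots,a_m$ be independent, each uniform on a subinterval of $[-D,D]$ of length at least $1$. Given these weights, let $\psi$ be the density of $\sum_la_l\omega_l+\tau Z$, where the $\omega_l$ are uniform signs, $Z$ is standard normal, and all are independent. Then*
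$$\mathbb E\,I(\psi)\lesssim1+D\tau^{-4}\,0.9^m .$$

*Proof.* We first use a local form of Glaeser's inequality. Let $Q(z)=\sup_{|z'-z|\le1}|\psi''(z')|$. Since $\psi\ge0$, Taylor's formula gives $|\psi'|\le\psi/h+hQ/2$ for $0<h\le1$.

Take $h=\sqrt{2\psi/Q}$ if $Q\ge2\psi$, and $h=1$ otherwise. In both cases $\psi'^2/\psi\le2Q+4\psi$. As $Q(z)\le|\psi''(z)|+\int_{z-1}^{z+1}|\psi'''|$, we obtain
$$I(\psi)\le4+2\|\psi''\|_1+4\|\psi'''\|_1.\tag{B.2}$$

The Fourier transform of $\psi$ is $e^{-\tau^2t^2/2}\,\Pi(t)$, where $\Pi(t)=\prod_l\cos(ta_l)$. Fix a Schwartz function $\chi$ whose transform is even, takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. For $k\in\{2,3\}$, write
$$\partial^k\psi=\psi*\partial^k\chi+h_k .$$
The first term has $L^1$ norm at most $\|\partial^k\chi\|_1\lesssim1$. Up to a constant of modulus one, $\hat h_k=u_k\Pi$, with $u_k(t)=t^k(1-\hat\chi(t))e^{-\tau^2t^2/2}$. The function $u_k$ vanishes on $[-2,2]$, and $\int(u_k^2+u_k'^2)\lesssim\tau^{-7}$.

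For $|t|\ge2$, we have $\mathbb E\cos^2(ta_l)\le\frac12+\frac1{2|t|}\le\frac34$. By independence,
$$\mathbb E\,\Pi(t)^2\le(3/4)^m,\qquad\mathbb E\,\Pi'(t)^2\le D^2m^2(3/4)^{m-1}.$$
Cauchy–Schwarz and Plancherel give
$$\|h_k\|_1^2\le\pi\int(1+z^2)|h_k|^2=\tfrac12\int\big(|\hat h_k|^2+|\hat h_k'|^2\big).$$
Hence $\mathbb E\|h_k\|_1^2\lesssim D^2\tau^{-7}\,0.81^m$, and (B.2) concludes the proof. ∎

### C Proof of the lower bound

#### C.1 Construction

We first locate a scale on which $\varphi$ varies. Let $J=\lceil\sqrt{2B/s}\,\rceil$, so that $2B/s\le J^2\le8B/s\le B$. Admissibility gives $\varphi(J^2)\le B\varphi(B)/J^2\le\varphi(1)/2$. Hence some $j\in[J-1]$ satisfies
$$\frac{\varphi(j^2)}{\varphi((j+1)^2)}\ge2^{1/J}\ge1+\frac2{3J}.\tag{C.1}$$
Set
$$\lambda=j^2,\qquad\delta=8/\kappa,\qquad q=4L\lambda/B,\qquad G=\lfloor1/q\rfloor .$$
Since $\lambda<2B/s$ and $s\ge16L$, we have $q\le1/2$ and $Gq\ge1/2$.

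There are $G$ groups. Group $i$ has a parent coordinate $(i,0)$ and children $(i,k)$, for $k\in[2L]$. Thus $d=G(2L+1)$ lies in $[B/(4\lambda),B/\lambda]\subset[s/8,B]$. The features are:

- $x=e_{i,0}+e_{i,k}$ with probability $\lambda/B$, for each $i$ and $k$;
- $x=\sqrt\delta\,e_{i,0}$ with probability $2L\lambda/B$, for each $i$;
- $x=0$ with the remaining probability.

The matrix $H$ is block diagonal. For a vector $u$ in one block,
$$\|u\|_H^2=\frac\lambda B\Big[2L\delta u_0^2+\sum_k(u_0+u_k)^2\Big],\qquad
\|u\|^2_{\mathrm{Diag}(p)}\le\frac\lambda B\Big[8Lu_0^2+2\sum_k(u_0+u_k)^2\Big].$$
So $H\succeq(\delta/4)\mathrm{Diag}(p)$, and the condition number is at most $\kappa$.

Let $v_i=e_{i,0}-\sum_ke_{i,k}$, so that $\|v_i\|_H^2=q\delta/2$. We take $w_*=\sum_i\theta_iv_i$ with $\theta\in\{-\vartheta,\vartheta\}^G$, where $\vartheta\le1$ will be chosen later.

#### C.2 Information in one answer

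**Lemma 3.** *Fix a query $w\in[-\Lambda,\Lambda]^d$. Changing the sign of one $\theta_i$ changes the law of $g(w)$ by*
$$\mathsf H^2\lesssim\delta^2\vartheta^2L^2\lambda B/s.$$

*Proof.* We drop the index $i$ from coordinates. Let $c_k$ be the count of child $k$, and let $\nu$ be the number of samples equal to $\sqrt\delta e_0$. Put $\mu_k=w^{(0)}+w^{(k)}$, so that $|\mu_k|\le2\Lambda$.

Given the counts, the children's gradient sums $S_k\sim\mathcal N(c_k\mu_k,c_k)$ are independent. The parent's sum is
$$S_0=\sum_{k=1}^{2L}S_k+\nu\delta\,(w^{(0)}-\theta_i)+\sqrt{\nu\delta}\,Z,\tag{C.2}$$
with $Z$ an independent standard normal variable. Nothing else depends on $\theta_i$.

*Step 1: pairing.* Split the children into $L$ fixed pairs. Let $\mathcal C$ consist of $\nu$, the unordered counts of each pair, and the numbers of samples of each type outside the group. Given $\mathcal C$, the orientations of the pairs are independent uniform signs $\omega_l$, by symmetry of the multinomial law. We use a dummy sign when the two counts are equal. The parent's count is determined by $\mathcal C$.

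Call a pair *good* if its counts $c,c'$ satisfy
$$j^2-j<c\le j^2,\qquad(j+1)^2\le c'<(j+1)^2+j .$$
Then $j^2/2\le c<c'\le4j^2$ and $c'-c\le4j$. By (C.1) and admissibility, the ratio $\rho=\varphi(c)/\varphi(c')$ satisfies
$$1+\frac2{3J}\le\rho\le\frac{c'}c\le8 .$$

*Step 2: hiding orientations.* For a child $k$ of a good pair, put $U_k=g^{(k)}/(j\varphi(c))$. According to the orientation, $U_k$ has law
$$\mathcal N\Big(\frac{c\mu_k}j,\frac c{j^2}\Big)\qquad\text{or}\qquad\mathcal N\Big(\frac{c'\mu_k}{j\rho},\frac{c'}{j^2\rho^2}\Big).$$
Both variances lie in $[1/64,4]$. Since $c\le c'/\rho\le c'$, the means differ by at most $8$ when $\Lambda=1$. For AdaBatch, $c'/\rho=c$, so the means are equal for every $\Lambda$. In either case, both densities exceed a positive absolute constant on the interval $c\mu_k/j+[0,1]$.

Consequently there is an absolute $b_0\in(0,1)$ such that, under both orientations of a good pair $\{k,k'\}$, the law of $(U_k,U_{k'})$ dominates $b_0$ times the uniform law on the same unit square.

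We may therefore generate the pair as follows. With probability $b_0$, independently of $\omega_l$, declare it *hidden* and draw $(U_k,U_{k'})$ uniformly from that square. Otherwise draw from the residual law for that orientation. These choices are independent across pairs.

For a hidden pair, with a suitable convention for the sign,
$$S_k+S_{k'}=\frac{j(1+\rho)}2(U_k+U_{k'})+a_l\omega_l,\qquad a_l=\frac{j(\rho-1)}2(U_k-U_{k'}).$$
Let $\alpha=j/(3J)\le1$. Given $U_{k'}$, the variable $a_l/\alpha$ is uniform on an interval of length at least $1$. Since $|U_k|,|U_{k'}|\le3\Lambda j$, we also have $|a_l|/\alpha\le63\Lambda J^2\le504\Lambda\kappa$.

*Step 3: side information.* Reveal $\mathcal C$, all coordinates of $g$ except the parent, the set of hidden pairs, and the orientations of all other pairs. This can only increase the Hellinger distance, and the law of the revealed information does not depend on $\theta_i$.

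Given this information, the signs of the $m$ hidden pairs are still independent and uniform. If $\nu=0$, the parent's answer does not depend on $\theta_i$. If $\nu\geq1$, then by (C.2), observing it amounts to observing
$$\sum_{l\text{ hidden}}a_l\omega_l+\sqrt{\nu\delta}\,Z-\nu\delta\theta_i .$$
The Fisher information of the noise is at most that of $\sum_l a_l\omega_l+\alpha\sqrt\delta Z$.

Apply (B.1) conditionally, with shift $2\nu\delta\vartheta$. Then average over the $U_k$ of the hidden pairs, using Lemma 2 with weights $a_l/\alpha$, $\tau=\sqrt\delta$ and $D=504\Lambda\kappa$. This gives
$$\mathsf H^2\lesssim\frac{\delta^2\vartheta^2}{\alpha^2}\,\mathbb E\big[\nu^2(1+\Lambda\kappa^3\,0.9^m)\big].\tag{C.3}$$

*Step 4: counting hidden pairs.* Consider independent Poisson variables with means $\lambda,\dots,\lambda,2L\lambda$ and $B(1-q)$. Conditioned on their total being $B$, the first $2L+1$ have the law of $(c_1,\dots,c_{2L},\nu)$. The density of this law relative to the unconditioned one is thus at most
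$$\frac{\max_a\mathbb P\{\mathrm{Poi}(B(1-q))=a\}}{\mathbb P\{\mathrm{Poi}(B)=B\}}\lesssim1,$$
by Stirling's formula and $q\le1/2$. Up to a constant, we may evaluate (C.3) with independent Poisson counts.

Then $\nu$ is independent of $m$, and $\mathbb E\nu^2\le8L^2\lambda^2$. The probability that a pair is good is positive for each $j$, and has a positive limit as $j\to\infty$ by the central limit theorem. So each pair is hidden independently with probability at least some absolute $b_1>0$, and $\mathbb E\,0.9^m\le e^{-b_1L/10}$.

Taking $L_0=30/b_1$ gives $\Lambda\kappa^3\,\mathbb E\,0.9^m\le1$. Finally, $\alpha^{-2}\le72B/(s\lambda)$, and (C.3) yields the claim. ∎

#### C.3 Proof of Theorem 1

The bound of Lemma 3 is uniform in the query. Integrating out the answers from last to first, the Hellinger affinity $1-\mathsf H^2/2$ of two transcripts is at least the $T$-th power of the smallest affinity of one answer. So for neighboring values of $\theta$, the transcripts satisfy $\mathsf H^2\lesssim T\delta^2\vartheta^2L^2\lambda B/s$. Choose
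$$\vartheta^2=\min\Big\{1,\ \frac{b_2\,s}{T\delta^2L^2\lambda B}\Big\},$$
with an absolute $b_2>0$ small enough that $\mathsf H^2\le1/4$. The total variation distance is then at most $1/2$.

Draw $\theta$ uniformly. Let $\hat\theta_i\in\{\pm\vartheta\}$ be such that $\hat\theta_iv_i$ is closest, in $H$-norm, to block $i$ of $\hat w$. Then $\hat\theta_i\neq\theta_i$ with probability at least $1/4$. On that event, block $i$ contributes at least $\vartheta^2\|v_i\|_H^2/2$ to the risk.

The average risk is therefore at least $Gq\delta\vartheta^2/16\ge\delta\vartheta^2/32$. Substituting $\delta=8/\kappa$ and $1/\lambda\ge d/B$ proves the theorem. ∎

#### C.4 Proof of Corollary 1

For part 1, apply Theorem 1 with $s=B$, $\Lambda=T$ and $\kappa=8\sqrt T\log T$. Then $L\lesssim\log T$ and $d/N\ge1/(8T)$.

For the other parts, start from $w_0=0$. By (A.4), $\|\eta_0\|_{C^{-1}}^2\le\sum_k(p^{(k)}+1/B)\le3$. Clipping preserves (A.2), because $C$ is diagonal. Part 2 follows from (A.3) with $\gamma=1/(2\sqrt T)$ and $v\le2$. Part 3 follows from Lemma 1 with $\ell=4$ and $\beta=1$. ∎

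### D Proofs for Gram AdaBatch

#### D.1 Proof of Proposition 1

Fix $x_1,\dots,x_B$, with span $\mathcal U$. Let $P_0$ be uniform on the list $0,x_1,\dots,x_B$. Mix it, with weight $\delta$, with the uniform law on $\{Re_k\}_{k\in[d]}$.

The positive semidefinite matrix $W=\bar M^{-1}\mathbb E[M_1HM_1]\bar M^{-1}$ satisfies $W\preceq d\mathcal VH$. For $u\perp\mathcal U$, we have $u^THu\to0$ as $\delta\to0$, and hence $u^TWu\to0$. By continuity, $u^TWu=0$ under $P_0$.

Under $P_0$, the range of $H$ is $\mathcal U$. So every value $M$ that $M_1$ takes with positive probability satisfies $M\bar M^{-1}\mathcal U^\perp\subset\mathcal U^\perp$. Transposing and using invertibility, we get $M\mathcal U=\bar M\mathcal U$. This applies both to $\Psi(0,\dots,0)$ and to each $\Psi((x_{b'})_{b'\neq b})$. As $f_b'(w)\in\mathcal U$, the claim follows. ∎

#### D.2 A leave-two-out lemma

From now on we rescale so that $R=1$. For a finite family of vectors of norm at most $1$, and for $i\ne b$, define
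$$M_{ib}=\Big(\mathrm{Id}+\sum_{l\notin\{i,b\}}x_lx_l^T\Big)^{-1},\qquad\Gamma_{ib}=x_i^TM_{ib}x_b,\qquad\Gamma_{ii}=0 .$$

**Lemma 4.** *We have $\|\Gamma\|^2\le12$.*

*Proof.* Let $\Omega=(\mathrm{Id}+XX^T)^{-1}$. By Schur complements, $\Omega_{ii}\ge1/2$, and the $\{i,b\}$ principal block of $\Omega$ has inverse
$$\begin{pmatrix}1+h&\Gamma_{ib}\\\Gamma_{ib}&1+h'\end{pmatrix},\qquad h=x_i^TM_{ib}x_i,\quad h'=x_b^TM_{ib}x_b .$$
Here $h,h'\le1$ and $\Gamma_{ib}^2\le hh'$. Let $E_{ib}=\Omega_{ib}/\sqrt{\Omega_{ii}\Omega_{bb}}$ for $i\ne b$, and $E_{ii}=0$. Inverting the block gives
$$|E_{ib}|\le\frac12,\qquad\Gamma_{ib}=-\frac1{\sqrt{\Omega_{ii}\Omega_{bb}}}\,\frac{E_{ib}}{1-E_{ib}^2}.$$

Since $0\preceq\Omega\preceq\mathrm{Id}$, we have $0\preceq\mathrm{Id}+E\preceq2\,\mathrm{Id}$. Hence $\|E\|\le1$ and $\sum_bE_{ib}^2\le1$. The symmetric matrix with entries $E_{ib}/(1-E_{ib}^2)-E_{ib}$ has entries bounded in absolute value by $\frac23E_{ib}^2$, so its norm is at most $2/3$. Thus $\|\Gamma\|\le2(1+2/3)$. ∎

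#### D.3 Proof of Theorem 3

Let $S=\sum_bx_bx_b^T$, $M=(\mathrm{Id}+S)^{-1}$ and $h_b=x_b^TM_bx_b\le1$. By Sherman–Morrison,
$$M_bx_b=(1+h_b)Mx_b,\qquad M_b-M=(1+h_b)Mx_bx_b^TM .$$
Operator convexity of the inverse gives
$$\bar M^{-1}\preceq\mathrm{Id}+(B-1)H,\qquad\text{hence}\quad C^{-1}\preceq B^{-1}\mathrm{Id}+H.\tag{D.1}$$

**Variance.** Let $Q=\mathbb E[M_1HM_1]$ and $\Delta=\bar M-\mathbb EM$. Summing over $b$, and using $MSM=M-M^2\preceq S$, we obtain
$$BQ\preceq4\,\mathbb E[M-M^2],\qquad0\preceq\Delta\preceq2H .$$
Since $M^2\succeq M\bar M+\bar MM-\bar M^2$,
$$\mathbb E[M-M^2]\preceq\bar M(\bar M^{-1}-\mathrm{Id}+\Delta)\bar M-(\mathrm{Id}-\bar M)\Delta(\mathrm{Id}-\bar M)\preceq(B+1)\bar MH\bar M .$$
Thus $Q\preceq6\bar MH\bar M$. This gives $\mathcal V\le6$, and the second part of (A.5) with $\beta=6$.

We also have $\bar MH\bar M\preceq Q\preceq(4/B)\bar M$ and $\bar M\preceq\mathrm{Id}$. Consequently
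$$\bar MH\bar M\preceq(4/B)\,\mathrm{Id},\qquad H\bar MH\preceq(4/B)H.\tag{D.2}$$

**Bias.** Fix $u$, and let $a_b=x_b^Tu$. We have $Au=M\sum_b(1+h_b)a_bx_b$ and $\|MX^T\|\le1/2$. So $\mathbb E\|Au\|^2\le B\|u\|_H^2$.

Add an independent sample $x_0$, and form $\Gamma$ and $a$ for the $B+1$ vectors. Then $x_0^TAu=(\Gamma a)_0$. By exchangeability and Lemma 4,
$$\mathbb E\|Au\|_H^2=\frac{\mathbb E\|\Gamma a\|^2}{B+1}\le12\|u\|_H^2 .$$
With (D.1), this proves (A.1) for $\ell=13$. The bias time follows from (D.1) and $H\succeq(p_{\min}/\kappa)\mathrm{Id}$.

**The transposed moment.** Fix $u$, and put $z_b=x_b^TM_bu$ and $k_{ib}=x_i^T\bar Mx_b$. Let
$$\Sigma=\mathbb E\sum_bz_b^2=Bu^TQu\le6B\,u^T\bar MH\bar Mu .$$
We have $\|A^Tu\|^2_{\bar M}=\sum_{i,b}k_{ib}z_iz_b$. The diagonal terms contribute at most $\Sigma$ in expectation.

Now form $\Gamma$ for the $B$ vectors of the batch. Fix $i\neq b$, and set $\tilde z_i=x_i^TM_{ib}u$ and $\tilde z_b=x_b^TM_{ib}u$. With $h,h'$ as in Lemma 4,
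$$z_i=\tilde z_i-\frac{\Gamma_{ib}}{1+h'}\tilde z_b,\qquad z_b=\tilde z_b-\frac{\Gamma_{ib}}{1+h}\tilde z_i .$$
Both fractions are at most $\min(|\Gamma_{ib}|,1/2)$ in absolute value. Hence
$$\tilde z_i^2+\tilde z_b^2\le4(z_i^2+z_b^2),\qquad|z_iz_b-\tilde z_i\tilde z_b|\le2|\Gamma_{ib}|(\tilde z_i^2+\tilde z_b^2).$$
It follows that $\mathbb E\tilde z_i^2\le4\Sigma/B$, and that
$$k_{ib}z_iz_b\le k_{ib}\tilde z_i\tilde z_b+k_{ib}^2(\tilde z_i^2+\tilde z_b^2)+4\Gamma_{ib}^2(z_i^2+z_b^2).$$

The variables $x_i$, $x_b$ and $M_{ib}$ are independent. By (D.2),
$$\mathbb E[k_{ib}\tilde z_i\tilde z_b]=\mathbb E[u^TM_{ib}H\bar MHM_{ib}u]\le\frac{16\Sigma}{B^2},\qquad
\mathbb E[k_{ib}^2\tilde z_i^2]=\mathbb E[(x_i^T\bar MH\bar Mx_i)\,\tilde z_i^2]\le\frac{16\Sigma}{B^2}.$$
Also $\sum_b\Gamma_{ib}^2\le12$ by Lemma 4. Summing over all pairs gives
$$\mathbb E\|A^Tu\|^2_{\bar M}\le(1+16+32+96)\,\Sigma=145\,\Sigma .$$
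Therefore $\mathbb E[ACA^T]\preceq870\,CHC$. Lemma 1 applies with $\ell=870$ and $\beta=6$. Using (D.1) and restoring $R$ completes the proof. ∎
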